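# Near-linear formulations for the elementary shortest path problem on planar graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Elementary Shortest Path Problem (ESPP) asks for a cheapest $s$-$t$ path without repeated nodes in a digraph that may contain negative cycles. Its multicommodity-flow formulation implies all generalized cutset inequalities, but has quadratic size even on planar digraphs. In this paper we study how far this size can be reduced without weakening the linear programming bound. For every planar digraph with $n$ nodes, we construct a formulation that is at least as strong and has $O(n\log^3 n)$ variables, constraints and nonzero coefficients. Planarity is essential: there are digraphs of degree at most three, drawn with $O(n)$ crossings, on which every linear formulation of this strength has $\Omega(n^{3/2}/\log^3 n)$ inequalities. The exponent $3/2$ is best possible for digraphs with $O(n)$ arcs and crossings.

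*Keywords:* integer programming, elementary shortest path, extended formulations, generalized cutset inequalities, planar graphs

## 1. Introduction

Let $G=(V,A)$ be a digraph with $n$ nodes, $m$ arcs and arc costs of arbitrary sign. The Elementary Shortest Path Problem (ESPP) asks for a cheapest path from $s$ to $t$ that repeats no node. Negative cycles make the problem $\mathcal{NP}$-hard, and an integer programming model needs additional constraints to exclude them.

Taccari [11] compares six such models. The tightest are the formulation with generalized cutset inequalities (*GCS*), also used by Drexl and Irnich [3], and the multicommodity-flow formulation (*MCF*) of Ibrahim et al. [5]. He proves that the two have the same projection onto the arc variables. However, *MCF* has size $\Theta(nm)$, and in his experiments it exhausts the memory on a road network with 3353 nodes. This raises the question of whether its strength requires quadratic size on planar and nearly planar networks.

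When every node must be visited, small formulations can be obtained from spanning trees. Williams [12] describes the spanning tree polytope of a planar graph in linear size, and Aprile et al. [1] use separators to obtain size $O(n^{3/2})$ for every proper minor-closed class. These results yield the Dantzig–Fulkerson–Johnson constraints, which are strictly weaker than the generalized cutset inequalities when nodes are optional [11, Proposition 4]. Łącki et al. [8] compute the maximum flow values from one source to all nodes of a planar digraph in $O(n\log^3 n)$ time. This gives fast separation, but not a small linear program. To our knowledge, no formulation of size $o(n^2)$ as strong as *MCF* has been published for planar digraphs.

As for lower bounds, a near-cubic bound has recently been obtained for the spanning tree polytope of the complete graph [14], where rectangle coverings cannot give more than $O(n^2\log n)$ [6]. That bound does not directly apply to a formulation that only has to contain paths.

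In this article we give a formulation of size $O(n\log^3 n)$ for planar digraphs that is at least as strong as *MCF*. It summarizes parts of the graph by boundary-to-boundary data, an idea taken from the algorithms in [4, 8]. The main new ingredient is a system of size $O(w^2\log^2 w)$ that implies the $O(w^3)$ triangle inequalities needed to combine two summaries with $w$ boundary points.

The formulation is described in Section 2 and analyzed in Section 3. Section 4 shows that, with $O(n)$ arcs and crossings, the optimal worst-case size becomes $n^{3/2}$ up to polylogarithmic factors. Section 5 concludes.

## 2. Integer programming formulations

We assume that $n\ge4$, that $G$ has no loops or parallel arcs, and that no arc enters $s$ or leaves $t$. Let $V_{st}=V\setminus\{s,t\}$. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$, $x(B)$ for $\sum_{a\in B}x_a$, and $\mathbb 1[\cdot]$ for an indicator. All formulations include the constraints

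$$x(\delta^+(i))-x(\delta^-(i))=\mathbb 1[i=s]-\mathbb 1[i=t]\qquad\forall i\in V,\tag{1}$$

$$x\ge0,\qquad x(\delta^+(i))\le1\qquad\forall i\in V.\tag{2}$$

### 2.1. Generalized cutset inequalities (GCS)

The polytope $P_{GCS}$ is defined by (1), (2) and

$$x(\delta^+(S))\ge x(\delta^+(k))\qquad\forall S\subseteq V_{st},\ k\in S.\tag{3}$$

It is the projection of *MCF* [11, Theorem 5].

A linear system in $x$ and continuous auxiliary variables is a *strong formulation* if its projection onto $x$ lies in $P_{GCS}$ and contains the incidence vector of every elementary $s$-$t$ path. With binary $x$, such a system models the ESPP exactly, and its linear programming bound is never worse than that of *MCF*. Its *size* is its total number of variables, constraints and nonzero coefficients.

### 2.2. Disk trees

All curves are piecewise linear. Let $\Gamma$ be a graph of maximum degree at most four, embedded in the sphere. By a *disk* we mean a closed topological disk whose boundary avoids the vertices of $\Gamma$ and meets its edges in finitely many proper crossings. A disk is *basic* if it contains no vertex, or if it is a small neighborhood of one vertex that meets $\Gamma$ only in initial segments of the incident edges.

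A *disk tree* is a tree whose inner nodes have degree three and whose leaves are disks that tile the sphere. At every inner node, the unions of the leaves in the three branches must be disks. They must be the faces of a theta-curve, that is, of three internally disjoint arcs with the same two ends, and these ends must lie off $\Gamma$. This is a variant of the sphere cut decompositions of [2, 10].

The *width* of an inner node is one plus the number of points of $\Gamma$ on its theta-curve. The *cost* of the tree is the sum of the squared widths.

A *piece* is the union of the leaves on one side of a tree edge. Every piece $Z$ that is not a leaf is the union of two pieces $X,Y$ meeting at an inner node, and we call $Z=X\cup Y$ a *merge*. Each inner node gives three merges.

### 2.3. Chord formulation (CF)

Let $G$ be planar, and extend its underlying undirected graph to a simple plane triangulation $\bar G$ on $V$. For an edge $e=\{i,j\}$, let $\bar x_e=x_{ij}+x_{ji}$, where missing arcs count as zero.

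Draw $\bar G$ and its dual so that each edge $e$ crosses its dual edge at one point $\hat e$. Replace each node $v$ by a small circle joining the ends of its incident edges, and mark one additional point $\hat v$ on this *ring*. Let $\Gamma^p$ consist of the rings and the shortened edges, and let $\Gamma^d$ be the dual graph. Their union $\Gamma$, with the points $\hat e$ and $\hat v$ among its vertices, has $O(n)$ vertices and maximum degree four.

Fix a disk tree for $\Gamma$ with basic leaves and cost $O(n\log n)$, as provided by Proposition 1 below. For a piece $X$, let

$$U_X=\partial X\cap\Gamma^p,\qquad Q_X=\partial X\cap\Gamma^d .$$

We order $\partial X$ linearly by cutting it at a point off $\Gamma$. A *chord* of $X$ is a two-element subset of $U_X$. For a vector $p$ indexed by chords and distinct $\mu,\mu'\in Q_X$, let $D(p;\mu,\mu')$ be the sum of $p$ over the chords with exactly one end between $\mu$ and $\mu'$.

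Each piece has a variable $p_X(r)\ge0$ for every chord $r$, and a variable $\rho_X(v)\ge0$ for every $v\in U_X$. The first records a portion of the path that traverses $X$. The second records a portion in $X$ that joins $\hat s$ or $\hat t$ to $v$. For each leaf $X$ we impose

$$p_X(r)=0\quad\text{if the ends of $r$ are not connected in }\Gamma^p\cap X,\tag{4}$$

$$p_X(U_X)=\bar x_e\quad\text{if }\hat e\in X,\tag{5}$$

$$\rho_X=0\quad\text{if }\hat s,\hat t\notin X.\tag{6}$$

Each merge $Z=X\cup Y$ has its own additional variables. For $W\in\{X,Y\}$, there are $p'_W(r)\ge0$ for the chords $r$ of $W$, and $q_W(u,v)\ge0$ for distinct $u,v\in U_W$. There are also free variables $\pi(\alpha,\mu)$ for $\alpha\in Q_Z$ and $\mu\in Q_X\cup Q_Y$. Reading undefined terms as zero, we impose

$$p'_W(\{u,v\})+q_W(u,v)+q_W(v,u)\le p_W(\{u,v\})\qquad\forall W,\ u\neq v\in U_W,\tag{7}$$

$$\rho_Z(v)\le\rho_X(v)+\rho_Y(v)+\sum_{W,u}\big(q_W(u,v)-q_W(v,u)\big)\qquad\forall v\in U_X\cup U_Y,\tag{8}$$

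$$\pi(\alpha,\beta)-\pi(\alpha,\alpha)\ge D(p_Z;\alpha,\beta)\qquad\forall\alpha<\beta\in Q_Z,\tag{9}$$

$$\pi(\alpha,\mu)+D(p'_W;\mu,\mu')-\pi(\alpha,\mu')\ge0\qquad\forall W,\ \alpha\in Q_Z,\ \mu\ne\mu'\in Q_W.\tag{10}$$

Finally, let $Z_k$ be the piece complementary to the leaf that contains $\hat k$, and require

$$\sum_{v\in U_{Z_k}}\rho_{Z_k}(v)\ge2x(\delta^+(k))\qquad\forall k\in V_{st}.\tag{11}$$

Formulation *CF* consists of (1), (2) and (4)–(11).

For $\mu<\mu'$, the quantity $D(p;\mu,\mu')$ is the sum of $p(\{u,v\})$ over the two index rectangles $u<\mu<v<\mu'$ and $\mu<u<\mu'<v$. After introducing variables for the two-dimensional prefix sums of $p$, it has $O(1)$ terms. Thus, at a node of width $w$, everything except (10) has size $O(w^2)$.

### 2.4. Folded chord formulation (FCF)

We now compress (10). Let $L$ be a power of two and $I_L=\{0,\dots,L-1\}$. A *table* of side $L$ is a triple $F=(F_{12},F_{23},F_{31})$ of $L\times L$ matrices. It represents the function

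$$F(g)=F_{12}(g_1,g_2)+F_{23}(g_2,g_3)+F_{31}(g_3,g_1),\qquad g\in I_L^3 .$$

A function is *easy* if it is a sum of nonnegative functions, each depending on at most two coordinates.

**Observation.** A table $F$ represents an easy function if and only if there are $a_1,a_2,a_3\in\mathbb R^{I_L}$ with

$$F_{ij}(g_i,g_j)\ge a_i(g_i)-a_j(g_j)\qquad\forall\, ij\in\{12,23,31\},\ g_i,g_j\in I_L.\tag{12}$$

Sufficiency is clear. For necessity, subtract a nonnegative table that represents the same function. This leaves a table $E$ representing zero. Setting $g_3=0$ shows that $E_{12}$ has the form $a_1(g_1)-a_2(g_2)$. Then

$$E_{23}(g_2,g_3)-a_2(g_2)=-E_{31}(g_3,g_1)-a_1(g_1).$$

Both sides depend only on $g_3$, and we call their value $-a_3(g_3)$. Hence $E_{ij}=a_i-a_j$, which gives (12). From now on, a constraint that a table be easy stands for a copy of (12).

Call $B,B'\in\mathbb Z^3$ *equivalent* if $B-B'$ is an integer multiple of $(2,2,2)$. For every power of two $\lambda\le L$ and every equivalence class that meets $I_{L/\lambda}^3$, introduce one table of variables of side $\lambda$. We denote it by $\Phi_{\lambda,B}$ for any member $B$ of the class. The *folded system* is

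$$g\mapsto\Phi_{\lambda,B}\big(\tfrac\lambda2\varepsilon+g\big)-\Phi_{\lambda/2,\,2B+\varepsilon}(g)\ \text{ is easy on }I_{\lambda/2}^3\qquad\forall\lambda\ge2,\ B,\ \varepsilon\in\{0,1\}^3,\tag{13}$$

$$\Phi_{1,B}(0)\ge0\qquad\forall B.\tag{14}$$

The class of $2B+\varepsilon$ depends only on $\varepsilon$ and the class of $B$, so each constraint is imposed once per class. A class is determined by $B_1-B_3$, $B_2-B_3$ and the parity of $B_3$. There are therefore at most $8(L/\lambda)^2$ tables of side $\lambda$, and the system has size $O(L^2\log 2L)$. Its *top table* is $\Phi_{L,0}$.

Take four independent copies of the folded system. Leave the first top table unchanged. In the others, reverse the order of the first coordinate, of the second, and of both, respectively. A table $F$ is *certified* if the four copies have solutions for which $F$ minus the sum of these four tables is easy.

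Now fix a merge and $W\in\{X,Y\}$. Number $Q_Z$ and $Q_W$ from zero in their orders, and let $\bar w$ be the least power of two that is at least as large as both cardinalities. For each power of two $L<\bar w$, consider the cubes $J\times I\times I'$ in which $J,I,I'\subseteq I_{\bar w}$ are dyadic intervals of length $L$, and $I,I'$ are the two halves, in either order, of one dyadic interval. There are $(\bar w/L)^2$ such cubes. Over all $L$, they cover every triple $(\alpha,\mu,\mu')$ with $\mu\neq\mu'$. We discard a cube if one of its sides contains no actual point, and we complete a partly filled side by repeating its last point.

On each cube, the three terms of (10) form a table. Formulation *FCF* is obtained from *CF* by replacing (10) with the constraints that all these tables be certified.

### 2.5. Overview

Table 1 summarizes the bounds. The linear lower bound is the usual dimension bound: the projection of a strong formulation is a polytope, and its dimension is $\Omega(n)$ already for a chain of diamonds.

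Table 1: Worst-case size of strong formulations.

| digraphs | *MCF* | upper bound | lower bound |
|---|---|---|---|
| planar | $O(n^2)$ | $O(n\log^3n)$, Theorem 5 | $\Omega(n)$ |
| $O(n)$ arcs and crossings | $O(n^2)$ | $O((n\log n)^{3/2})$, Proposition 8 | $\Omega(n^{3/2}/\log^3n)$, Theorem 7 |

## 3. Polyhedral results

We begin with the disk tree. We use Miller's theorem [9]: a simple plane triangulation with $M$ vertices and nonnegative vertex weights has a cycle with $O(\sqrt M)$ vertices that leaves at most two thirds of the total weight strictly on each side. Alternating among three weightings is a standard device; see [4, 7].

**Proposition 1.** *A graph $\Gamma$ of maximum degree at most four with $N\ge2$ vertices, embedded in the sphere, has a disk tree with basic leaves and cost $O(N\log N)$.*

*Proof.* A *region* is the sphere minus the interiors of $b\ge1$ pairwise disjoint disks, called its *holes*. Let $\nu$ be the number of vertices in the region, let $\omega$ be the number of points of $\Gamma$ on its boundary, and put $M=\nu+\omega+b$. We show by induction on $M$ that every region with $b\le7$ has a disk tree, whose leaves are its holes and basic disks, of cost at most

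$$K_1M\ln 2M+K_2\,\omega^2.\tag{15}$$

Taking one basic disk as the only hole then proves the proposition.

*Small regions.* Suppose $M<M_0$, where $M_0$ is a constant fixed below. Surround each vertex by a basic disk and treat it as a further hole. Start from one hole. Repeatedly attach a thin strip leading to another hole, and then attach that hole. The complement of the final disk is the last leaf. Each strip can follow a curve that crosses every remaining edge segment at most once, so the cost is bounded in terms of $M_0$.

*One cut.* Shrink each hole to a vertex, subdivide every edge twice, and extend the resulting simple plane graph to a triangulation with $O(M)$ vertices. Put unit weights on one of the following sets:

- the $\nu$ original vertices;
- the $\omega$ subdivision vertices adjacent to holes;
- the $b$ holes.

Take the cycle given by Miller's theorem and push it slightly to one side, keeping it fixed at the holes it visits. Before triangulation, all vertices other than holes have degree at most four. The resulting curve therefore crosses $\Gamma$ at $O(\sqrt M)$ points of the region. When the holes are restored, it passes once through each of some holes $H_1,\dots,H_j$ and avoids the others.

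Removing $H_1,\dots,H_j$ from the two sides of the curve leaves two disks $D_1,D_2$. Attaching $H_1,\dots,H_j$ to $D_1$ one at a time gives a disk tree with leaves $D_1,H_1,\dots,H_j,D_2$. It has $j$ inner nodes, each of width $O(\omega+\sqrt M)$.

Each $D_i$ defines a new region, whose holes are the closed complement of $D_i$ and the old holes inside $D_i$. A disk tree for this region can be substituted for the leaf $D_i$, and costs add. According to the chosen weights, each new region has at most $\frac23\nu+O(\sqrt M)$ vertices, at most $\frac23\omega+O(\sqrt M)$ boundary points, or at most $\frac23b+1$ holes. In every case it has at most $b+1$ holes.

*Three rounds of cuts.* Cut the region using the first weighting, both resulting regions using the second, and all four resulting regions using the third. This costs $O(\omega^2+M)$ and leaves eight regions with $b_i\le\frac23\cdot9+1=7$ and

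$$\sum_i\nu_i=\nu,\quad \nu_i\le\tfrac23\nu+O(\sqrt M),\quad\sum_i\omega_i\le\omega+O(\sqrt M),\quad\omega_i\le\tfrac23\omega+O(\sqrt M).$$

For $M\ge M_0$ with $M_0$ large enough, we obtain $M_i\le\frac34M$ and

$$\sum_iM_i\ln 2M_i\le M\ln 2M-\frac M4,\qquad\sum_i\omega_i^2\le\big(\max_i\omega_i\big)\sum_i\omega_i\le\tfrac34\omega^2+O(M).$$

Now (15) follows by choosing first $K_2$ and then $K_1$ sufficiently large. □

**Proposition 2.** *Every solution of CF satisfies (3).*

*Proof.* Let $\delta(S)$ denote the cut of $S$ in $\bar G$. By (1), inequality (3) is equivalent to $\bar x(\delta(S))\ge2x(\delta^+(k))$.

Replacing $S$ by the component of $\bar G[S]$ that contains $k$ only removes edges from the cut, so assume that $S$ is connected. Suppose $s$ and $t$ lie in different components of $\bar G-S$. The cuts of these components are disjoint subsets of $\delta(S)$, each of weight at least one by (1), so the inequality follows from (2). Otherwise, add to $S$ all components of $\bar G-S$ except the one containing $s$ and $t$. This again only removes edges from the cut.

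We may thus assume that $S$ and $V\setminus S$ are both connected. The duals of the edges in $\delta(S)$ then form a simple closed curve $\gamma$. Its *inside* is the side containing the rings of $S$. For a piece $X$, define:

- $\bar x_X$, the sum of $\bar x_e$ over the edges $e\in\delta(S)$ with $\hat e\in X$;
- $\mathcal A_X$, the set of pairs of ends of those components of $\gamma\cap X$ that are arcs;
- $\rho_X^{\rm in}$, the sum of $\rho_X$ over the points inside $\gamma$.

We prove by induction on the number of leaves in $X$ that

$$\bar x_X\ \ge\ \sum_{\{\mu,\mu'\}\in\mathcal A_X}D(p_X;\mu,\mu')+\rho_X^{\rm in}.\tag{16}$$

For a leaf, $\rho_X^{\rm in}=0$ by (6), since the leaves containing $\hat s$ and $\hat t$ lie outside $\gamma$. If the leaf contains some $\hat e$, then (16) follows from (5). Otherwise, by (4), the ends of every chord of positive value are joined in $X$ by a curve that avoids $\gamma$. The right-hand side is then zero.

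Consider a merge $Z=X\cup Y$ and $W\in\{X,Y\}$. If $u,v\in U_W$ lie on opposite sides of $\gamma$, the part of $\partial W$ between them meets $\gamma$ an odd number of times. It therefore contains exactly one point of some pair in $\mathcal A_W$. Hence (7) gives

$$\sum_{\mathcal A_W}D(p_W;\mu,\mu')\ \ge\ \sum_{\mathcal A_W}D(p'_W;\mu,\mu')+q_W^{\rm in},$$

where $q_W^{\rm in}$ is the sum of $q_W(u,v)$ over $u$ outside and $v$ inside $\gamma$. Summing (8) over the points inside $\gamma$ gives

$$\rho_X^{\rm in}+\rho_Y^{\rm in}+q_X^{\rm in}+q_Y^{\rm in}\ge\rho_Z^{\rm in}.$$

An arc of $\gamma\cap Z$ with ends $\alpha<\beta$ is a concatenation of arcs of $\gamma\cap X$ and $\gamma\cap Y$. Add (10) along these arcs, from $\alpha$ to $\beta$, and apply (9). This shows that their terms $D(p'_W;\mu,\mu')$ sum to at least $D(p_Z;\alpha,\beta)$. Different arcs of $\gamma\cap Z$ use different terms, and unused terms are nonnegative. Since $\bar x_Z=\bar x_X+\bar x_Y$, inequality (16) follows for $Z$.

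The leaf containing $\hat k$ lies inside $\gamma$. Thus (16) for $Z_k$, together with (11), gives $\bar x(\delta(S))\ge2x(\delta^+(k))$. □

We next identify functions that the folded system accepts. An *agreement function* on $I_L^3$ has the form $\mathbb 1[\tau_1(g_1)=\tau_2(g_2)=\tau_3(g_3)]$, where each $\tau_i:I_L\to\{-1,1\}$ is monotone.

**Proposition 3.** *A certified table represents a nonnegative function. Every table that represents a nonnegative combination of agreement functions and easy functions is certified.*

*Proof.* By (13), (14) and induction on $\lambda$, all functions $\Phi_{\lambda,B}$ are nonnegative. This proves the first statement.

Certified tables form a convex cone that contains the easy ones. By the Observation, membership depends only on the represented function. It therefore suffices to treat one agreement function.

If some $\tau_i$ is constant, the function is easy. Otherwise, after negating all three $\tau_i$ if necessary, $\tau_3$ is nondecreasing. By choosing the appropriate one of the four copies, we may assume that $\tau_1$ and $\tau_2$ are nondecreasing too. The function is then the restriction to $I_L^3$ of

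$$f(g)=\mathbb 1[\text{all coordinates of }g-\theta\text{ have the same sign}],\qquad g\in\mathbb Z^3,$$

for some $\theta\in(\mathbb Z+\frac12)^3\cap(0,L)^3$. We have

$$1-f(g)=\tfrac12\sum_{i<j}\mathbb 1\big[\operatorname{sgn}(g_i-\theta_i)\ne\operatorname{sgn}(g_j-\theta_j)\big].\tag{17}$$

Thus, on every cube, $f$ is represented by a table and $1-f$ is easy.

For given $\lambda$ and $B$, put $\Delta=B-\lfloor\theta/\lambda\rfloor$. If $\Delta_i\ne0$, then $g_i-\theta_i$ has the sign of $\Delta_i$ throughout the cube $\lambda B+I_\lambda^3$. The *spread* $\max_i\Delta_i-\min_i\Delta_i$ depends only on the class of $B$. We define the tables as follows.

- If the spread is at least two, set $\Phi_{\lambda,B}=0$.
- Otherwise, take the unique member $B\in\mathbb Z^3$ of the class with $\min_i\Delta_i\in\{-1,0\}$, call it *normal*, and set $\Phi_{\lambda,B}(g)=f(\lambda B+g)$.

The top table represents $f$, and (14) holds.

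To check (13), let $B'=2B+\varepsilon$ and $\Delta'=B'-\lfloor2\theta/\lambda\rfloor$. Then $\Delta'-2\Delta\in\{-1,0,1\}^3$. If $\Delta$ has spread at least two, so does $\Delta'$, and both terms of (13) vanish.

Otherwise, choose $B$ normal, so that the first term of (13) is $f(\frac\lambda2B'+g)$. There are three cases.

(i) The spread of $\Delta'$ is at least two. The second term vanishes. Some $\Delta'_i$ is nonzero, so the first term depends on at most two coordinates and is easy.

(ii) The spread of $\Delta'$ is at most one and $B'$ is normal. The two terms coincide.

(iii) The spread of $\Delta'$ is at most one and $B'$ is not normal. The coordinates of $\Delta'$ are then all positive or all negative, so the first term is identically one. The second term is a translate of $f$, and the difference is easy by (17). □

**Proposition 4.** *The incidence vector of every elementary $s$-$t$ path extends to a solution of FCF.*

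*Proof.* Draw the path as a simple curve $T$ in $\Gamma^p$ from $\hat s$ to $\hat t$. At each intermediate node $v$, follow the side of the ring that contains $\hat v$.

Unless $T\subseteq X$, each component of $T\cap X$ is either a *strand*, with both ends on $\partial X$, or a *ray*, joining $\hat s$ or $\hat t$ to $\partial X$. Let $p_X$ indicate the pairs of ends of strands, and let $\rho_X$ indicate the boundary ends of rays. If $T\subseteq X$, both are zero. Constraints (4)–(6) hold. So does (11), because $Z_k$ contains two rays whenever the path visits $k$.

In a merge $Z=X\cup Y$, each strand of $Z$ is a concatenation of strands of $X$ and $Y$. Let $p'_X$ and $p'_Y$ indicate the strands used in this way. Each ray of $Z$ consists of a ray of $X$ or $Y$ followed by other strands. Send one unit of $q$ along these strands toward $\partial Z$. Then (7) and (8) hold.

Let $R$ be a strand of $Z$ with ends $u<v$. It divides $Z$ into two sides. Let $\chi_R$ be the indicator of the side containing the boundary interval $(u,v)$. Put $\sigma_R(\alpha)=1$ for $\alpha<u$ and $\sigma_R(\alpha)=-1$ for $\alpha>u$, and define

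$$\pi(\alpha,\mu)=\sum_R\sigma_R(\alpha)\chi_R(\mu).$$

For $\alpha<\beta$, checking the cases $\alpha<u$, $u<\alpha<v$ and $v<\alpha$ gives

$$\sigma_R(\alpha)\big(\chi_R(\beta)-\chi_R(\alpha)\big)=|\chi_R(\beta)-\chi_R(\alpha)|.$$

Hence (9) holds with equality.

Fix $W\in\{X,Y\}$. For a strand $r$ of $W$ contained in $R$, let $\xi_r$ be the indicator of the side of $r$ in $W$ that contains the boundary interval between its ends. Crossing $r$ changes both $\xi_r$ and $\chi_R$, and changes no other $\xi_{r'}$. There are therefore signs $\epsilon_r\in\{-1,1\}$ such that $\chi_R-\sum_{r\subseteq R}\epsilon_r\xi_r$ is constant on $W\setminus R$.

It follows that the left-hand side of (10) is the sum, over all such $R$ and $r$, of

$$|\xi_r(\mu')-\xi_r(\mu)|-\epsilon_r\sigma_R(\alpha)\big(\xi_r(\mu')-\xi_r(\mu)\big)=2\cdot\mathbb 1\big[\epsilon_r\sigma_R(\alpha)=2\xi_r(\mu)-1=1-2\xi_r(\mu')\big].\tag{18}$$

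Consider (18) on a cube $J\times I\times I'$. If $\xi_r$ is constant on $I$ or on $I'$, then (18) is easy. Otherwise, since $\xi_r$ changes value at most twice along $Q_W$ and the intervals $I,I'$ are disjoint, $\xi_r$ is monotone on both. As $\sigma_R$ is also monotone, (18) is twice an agreement function. By Proposition 3, the table of each cube is certified. □

**Theorem 5.** *For every planar digraph with $n$ nodes, FCF is a strong formulation of size $O(n\log^3n)$. In particular, it is at least as strong as MCF.*

*Proof.* By Proposition 3, the constraints of *FCF* imply (10). Propositions 2 and 4 then show that it is a strong formulation.

At a node of width $w$ we have $\bar w\le2w$, and the certificates have total size

$$\sum_{L}O\big((\bar w/L)^2\,L^2\log 2L\big)=O(w^2\log^2 2w),$$

where $L$ ranges over the powers of two below $\bar w$. The remaining constraints at this node have size $O(w^2)$. By Proposition 1, the squared widths sum to $O(n\log n)$, and the bound follows. □

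## 4. Graphs with crossings

A sparse graph with $O(n)$ crossings still has separators of size $O(\sqrt n)$. We show that Theorem 5 nevertheless fails for such graphs. The proof uses paths that skip many nodes, and rests on the following property of the hypercube.

Let $d=3\ell$, let $e_j$ be the $j$th unit vector of $\{0,1\}^d$, and let $\oplus$ denote addition modulo two. A *route* is a tuple $\beta=(o,i,j_1,\dots,j_\ell)$, where $o\in\{0,1\}^d$ and $i,j_1,\dots,j_\ell\in\{1,\dots,d\}$ are distinct. Put

$$a_0(\beta)=(o\oplus e_i,\ i),\qquad a_h(\beta)=(o\oplus e_{j_1}\oplus\dots\oplus e_{j_h},\ j_h)\quad(1\le h\le\ell).$$

**Proposition 6.** *For every $F\subseteq\{0,1\}^d\times\{1,\dots,d\}$ and a uniformly random route $\beta$,*

$$\Pr\big[a_0(\beta)\in F\text{ and }a_1(\beta),\dots,a_\ell(\beta)\notin F\big]\le\eta:=\frac{2(1+3\ln d)}{d}.$$

*Proof.* Choose distinct indices $j_{1-\ell},\dots,j_0$ uniformly. For $h\ge1$, choose $j_h$ uniformly among the $2\ell$ indices different from the preceding $\ell$. Choose $o_0$ uniformly and independently, and set $o_h=o_{h-1}\oplus e_{j_h}$. The states $(o_h,j_{h-\ell+1},\dots,j_h)$ form a stationary Markov chain.

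Call step $h$ *marked* if $(o_h,j_h)\in F$. Let $p_h$ be the probability that step $h+1$ is marked, given the history up to time $h$. Let $\mathcal N$ be the event that none of the steps $1,\dots,\ell$ is marked, and put $\Sigma_h=p_h+\dots+p_{h+\ell-1}$.

Since $(1-p)e^p\le1$, successive conditioning gives $\mathbb E[\mathbb 1_{\mathcal N}e^{\Sigma_0}]\le1$. Thus

$$\Pr[\mathcal N,\ \Sigma_0>\ln d]\le1/d.$$

Moreover, $\sum_{h=0}^{\ell-1}p_h\mathbb 1[\Sigma_h\le\ln d]\le\ln d$, as is seen by considering the first $h$ with $\Sigma_h\le\ln d$. By stationarity, $\mathbb E\big[p_0\mathbb 1[\Sigma_0\le\ln d]\big]\le(\ln d)/\ell$. Together, these estimates give $\mathbb E[p_0\mathbb 1_{\mathcal N}]\le\eta/2$.

Given the initial state, draw $i$ with the same law as $j_1$, independently of the rest of the chain. The probability that $(o_0\oplus e_i,i)\in F$ and $\mathcal N$ occurs is $\mathbb E[p_0\mathbb 1_{\mathcal N}]$. With probability at least $1/2$, we have $i\notin\{j_1,\dots,j_\ell\}$. Conditioned on this event, $(o_0,i,j_1,\dots,j_\ell)$ is a uniform route by symmetry. The claim follows. □

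The next proof uses the rectangle covering method of Yannakakis [13].

**Theorem 7.** *For infinitely many $n$, there is a digraph with $n$ nodes and total degree at most three, drawn with $O(n)$ crossings, for which every strong formulation has $\Omega(n^{3/2}/\log^3n)$ inequalities.*

*Proof.* We first describe the digraph. Let $K$ have the $N=4d+2$ nodes $s$, $t$, $v_j^0,v_j^1$ for $1\le j\le d$, and two further sets $B,C$ of $d$ nodes each. Include all arcs except those entering $s$ or leaving $t$.

Identify the nodes with $1,\dots,N$. Replace each node $v$ by a directed path

$$(v,1)^-\to\dots\to(v,N)^-\to(v,1)^+\to\dots\to(v,N)^+,$$

and each arc $(u,v)$ by an arc from $(u,v)^+$ to $(v,u)^-$. The resulting digraph $G$, with source $(s,1)^-$ and sink $(t,N)^+$, has $n=2N^2$ nodes and total degree at most three. Draw the first half of the path of $v$ along column $v$ of a grid, and its second half along row $v$. The arc replacing $(u,v)$ lies next to the intersection of row $u$ and column $v$. Each of the $N$ arcs joining two halves needs $O(N)$ crossings, so there are $O(n)$ crossings in total.

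Every elementary $s$-$t$ path of $K$ lifts to $G$. Inequality (3) for $(S,k)$ lifts by taking the union of the paths that replace the nodes of $S$, with distinguished node $(k,1)^+$. Lifting preserves slacks, so we can compute them in $K$. For a path that visits $k$, the slack is its number of maximal runs in $S$, minus one.

Suppose a strong formulation for $G$ has $r$ inequalities, and fix an extension of each lifted path to a solution. By Farkas' lemma, on the solution set the slack of each inequality (3) is a nonnegative constant plus a nonnegative combination of the $r$ slacks of the formulation. Hence the pairs (inequality, path) with positive slack are covered by $r+1$ product sets, or *rectangles*, that contain no pair with zero slack.

For $a=(z,i)\in\{0,1\}^d\times\{1,\dots,d\}$ and $Y\subseteq B\cup C$, let $(a,Y)$ denote inequality (3) with

$$S=\{v_j^{z_j}:1\le j\le d\}\cup Y,\qquad k=v_i^{z_i}.$$

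For a route $\beta$ and $(b,c)\in B\times C$, let $(\beta,b,c)$ denote the path

$$s,\ \bar v_i,\ b,\ c,\ \bar v_{j_1},\dots,\bar v_{j_\ell},\ t,\qquad\text{where }\bar v_j=v_j^{1-o_j}.$$

Counting runs on this path gives two facts:

(a) the slack of $(a_0(\beta),Y)$ is positive if and only if $b\notin Y$ and $c\in Y$;

(b) for $h\ge1$, the slack of $(a_h(\beta),Y)$ is positive if and only if $b\in Y$ and $c\notin Y$.

Choose $\beta,b,c,Y$ uniformly and independently. By (a), the pair formed by $(a_0(\beta),Y)$ and $(\beta,b,c)$ has positive slack with probability $1/4$. We bound the probability that it lies in a given rectangle $\mathcal I\times\mathcal P$ of the cover. Put

$$F_Y=\{a:(a,Y)\in\mathcal I\},\qquad E_\beta=\{(b,c):(\beta,b,c)\in\mathcal P\}.$$

This probability equals $d^{-2}\,\mathbb E\big[\,|E_\beta|\,\mathbb 1[a_0(\beta)\in F_Y]\,\big]$.

If $E_\beta\ne\emptyset$ and $a_0(\beta)\in F_Y$, then (a) and (b) imply $a_h(\beta)\notin F_Y$ for all $h\ge1$. By Proposition 6, applied for each $Y$, this event has probability at most $\eta$.

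Let $\kappa=3\log_2d$. If $|E_\beta|>\kappa^2$, the pairs in $E_\beta$ involve more than $\kappa$ nodes. By (a), the condition $a_0(\beta)\in F_Y$ determines which of these nodes belong to $Y$. For such a $\beta$, the condition therefore has probability at most $2^{-\kappa}$.

Consequently, the rectangle has probability at most

$$\kappa^2\eta/d^2+2^{-\kappa}=O(\log^3d/d^3).$$

It follows that $r=\Omega(d^3/\log^3d)=\Omega(n^{3/2}/\log^3n)$. □

**Proposition 8.** *If $m=O(n)$ and the underlying graph of $G$ is drawn with $O(n)$ crossings, then $G$ has a strong formulation of size $O((n\log n)^{3/2})$.*

*Proof.* Take the drawing in general position. Let $\Gamma=\Gamma^p$ be this drawing, with rings and points $\hat v$ as in Section 2.3, a vertex $\hat e$ on each edge, and a vertex at each crossing. Apply Proposition 1, and keep (1), (2), (4)–(8) and (11). In a leaf that contains a crossing, allow only the two chords that pass straight through it.

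Replace (9) and (10) by a multicommodity flow on the chords of $X$ and $Y$. It has undirected capacities $p'_X,p'_Y$ and sends $p_Z(\{u,v\})$ units from $u$ to $v$ for all $u<v$ in $U_Z$. With one commodity for each $u$, a merge has size $O(w^3)$. The total size is as claimed, because $\sum w^3\le(\sum w^2)^{3/2}$.

A path extends to a solution as in Proposition 4, with maximal subpaths in place of components. Each strand of $Z$ is routed along the strands of which it consists.

Given $S\subseteq V_{st}$, let $\delta(S)$ be its cut in the underlying graph. Call a boundary point *inside* if it lies on the ring of a node of $S$, or on an edge $e$ between such a ring and $\hat e$. Call a chord *split* if exactly one of its ends is inside. The induction in Proposition 2 proves (16), with the sum over $\mathcal A_X$ replaced by the sum of $p_X$ over split chords. Indeed, in a leaf, a split chord of positive value must pass through $\hat e$ for some $e\in\delta(S)$. In a merge, any flow joining the ends of a split chord of $Z$ uses a split chord of $X$ or $Y$. Inequality (3) now follows from (11). □

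## 5. Conclusions

On planar digraphs, the strength of *MCF* can be obtained in size $O(n\log^3n)$, which is optimal in the worst case up to the logarithmic factors. With linearly many arcs and crossings, the optimal worst-case size is $n^{3/2}$, again up to polylogarithmic factors. Separators thus account for the reduction from $n^2$ to about $n^{3/2}$. The further reduction uses the order in which a path meets the boundary of a disk.

The constants in our construction are large, and we make no claim about its performance within branch-and-cut. We have also shown only that the projection of *FCF* is contained in $P_{GCS}$. It remains to be seen whether $P_{GCS}$ itself has a near-linear extended formulation on planar digraphs, and whether the logarithmic factors in Theorem 5 can be removed.
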